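# Monotonicity of the Monte Carlo lower bound for stochastic programs by deleting one observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the expectation in a stochastic program by an average over $n$ i.i.d. observations changes its optimal value from $z^*$ to a random value $z_n^*$. Mak, Morton and Wood proved that $Ez_n^*\le Ez_{n+1}^*\le z^*$. The second inequality takes one line. The first is usually proved by rewriting the larger problem as an average of $n+1$ smaller ones. We give a simpler proof in the original setting, where costs are integrable and optimal solutions exist and are measurable: solve the larger problem, and delete the observation whose expected cost is highest. The inequality then follows because removing the largest number from a list cannot raise its average. With some additional bookkeeping, the argument also covers problems that have measurable optimal values but no measurable optimal solutions.

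*Keywords:* Stochastic programming; Monte Carlo approximations; Lower bounds; Monotonicity

## 1. Introduction

This note gives a short proof of the bounding theorem of Mak, Morton and Wood [5]. In their notation, the stochastic program and its approximating problem are

$$
\mathrm{SP}\qquad z^*=\min_{x\in X}Ef(x,\tilde\xi),\qquad\text{with optimal solution }x^*,
$$

$$
\mathrm{SP}_n\qquad z_n^*=\min_{x\in X}\frac1n\sum_{i=1}^n f(x,\tilde\xi^i),\qquad\text{with optimal solution }x_n^*.
$$

The feasible set $X$ is nonempty and deterministic, and $f$ is real-valued. The theorem states that, for every $n\ge1$,

$$
Ez_n^*\le Ez_{n+1}^*\le z^*. \tag{1}
$$

Thus sampled problems supply lower bounds against which a candidate solution can be judged, and larger samples give bounds that are at least as good on average. Norkin, Pflug and Ruszczyński [9] obtained the monotonicity independently.

All of the work in (1) lies in the first inequality. The proofs of it that we know express a sample mean as an average of subsample means, by double counting or by conditioning, and then move the minimization inside that average. Our proof has neither step. It compares $n+1$ constants and discards the largest.

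We assume that, for every $n$:

- (i) $E|f(x,\tilde\xi)|<\infty$ for each $x\in X$;
- (ii) $\tilde\xi^1,\dots,\tilde\xi^n$ are independent copies of $\tilde\xi$;
- (iii) $z_n^*$ is a measurable function of the sample;
- (iv) $x^*$ and $x_n^*$ exist, and the costs $f(x_n^*,\tilde\xi^i)$ are random variables.

This is the setting of [5], where measurability is tacit, except that second moments are not required. No convexity, continuity or uniqueness is assumed, and $Ez_n^*=-\infty$ is allowed.

Section 2 proves (1) and compares the proof with earlier ones. Section 3 shows that (iv) can be dropped, and Section 4 concludes.

## 2. Monte Carlo bounds

### 2.1. Lower bounds

We number the two halves of (1) as in [5]. The proof of the first is the standard one, included for completeness.

**Theorem 1.** *Under* (i)–(iv), *$Ez_n^*$ exists in $[-\infty,\infty)$ and $Ez_n^*\le z^*$.*

**Proof.** Since $x^*$ is feasible for $\mathrm{SP}_n$, we have $z_n^*\le\frac1n\sum_{i=1}^n f(x^*,\tilde\xi^i)$. The right side is integrable with mean $z^*$. ∎

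As noted in [5], any unbiased estimator of the objective may replace the sample mean here, and the case $n=1$ is Madansky's wait-and-see bound [3]. For monotonicity, we use $x_{n+1}^*$ as the feasible point in place of $x^*$.

**Theorem 2.** *Under* (i)–(iv), *$Ez_n^*\le Ez_{n+1}^*$.*

**Proof.** We may assume $Ez_n^*>-\infty$. Put $c_i=Ef(x_{n+1}^*,\tilde\xi^i)$ for $i=1,\dots,n+1$, and let $c_k$ be the largest. The index $k$ is not random, so the observations other than $\tilde\xi^k$ form an i.i.d. sample of size $n$. The point $x_{n+1}^*$ is feasible for the problem they define. Hence

$$
Ez_n^*\;\le\;\frac1n\sum_{i\ne k}c_i\;\le\;\frac1{n+1}\sum_{i=1}^{n+1}c_i\;=\;Ez_{n+1}^*. \tag{2}
$$

The $c_i$ exist in $[-\infty,\infty)$ and may be added because each cost $f(x_{n+1}^*,\tilde\xi^i)$ has an integrable upper bound. Indeed, all $n+1$ costs total at most $\sum_j f(x^*,\tilde\xi^j)$, while the other $n$ total at least $n$ times a copy of the integrable variable $z_n^*$. ∎

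The last paragraph of the proof is unnecessary when $f$ is bounded below or $X$ is finite.

It matters that we rank the observations by *expected* cost. Deleting the one with the highest realized cost would, in general, bias the remaining sample.

One might instead hope to say that all the $c_i$ are equal by symmetry, but this can fail when $\mathrm{SP}_{n+1}$ has several solutions. Take $X=\{0,1\}$, $f(x,\xi)=|x-\xi|$, and $\tilde\xi$ uniform on $\{0,1\}$. Then $x_2^*=\tilde\xi^1$ is optimal, and it gives $c_1=0$ and $c_2=1/2$. Choosing the largest $c_i$ avoids having to construct a symmetric tie-breaking rule.

The extension in [5] to two different sample streams is immediate, since each side of Theorem 2 depends only on the distribution of its own sample. The proof also applies to exchangeable observations, because it needs only that every subsample of size $n$ have the same distribution.

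### 2.2. Related proofs

The closest earlier argument, and the simplest we know, is that of [5]; see also ([12], Proposition 5.6). It has three steps:

- (a) Establish, by double counting, the identity
$$
\frac1{n+1}\sum_{i=1}^{n+1}f(x,\tilde\xi^i)=\frac1{n+1}\sum_{i=1}^{n+1}\frac1n\sum_{j\ne i}f(x,\tilde\xi^j).
$$
- (b) Interchange the minimization with the outer sum, producing $n+1$ subproblems.
- (c) Observe that each subproblem's value is distributed as $z_n^*$.

Our proof keeps (c). In place of (b), it uses the feasibility of one point in one subproblem. In place of (a), it uses the fact that the largest of several numbers is at least their average. The remaining subproblems appear only in the check that the $c_i$ exist, which is the one step that (a)–(c) do not need.

The corresponding monotonicity for convex functions of sample means goes back to Marshall and Proschan [7], who used majorization. Mattei and Garreau [8] prove it through identity (a), and Qi ([11], Appendix C.7) follows (a)–(c) for minimum empirical loss. Burda, Grosse and Salakhutdinov [1] and Maillard and Saumard ([4], Lemma 37) prove related inequalities by averaging over a uniformly random subsample. Another route conditions on the unordered sample and yields a reverse martingale inequality. For this, see Pollard [10] and, for general convex functionals, Manole and Ramdas ([6], Theorem 4).

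Deleting an extreme element is itself an old device. In extremal graph theory, the monotonicity of Turán ratios, due to Katona, Nemetz and Simonovits [2], can be proved either by averaging over all vertex deletions or by deleting one vertex of minimum degree. Our proof is related to (a)–(c) in the same way. What we add is the choice of the deleted observation by its expected cost at the optimum, which preserves the sampling distribution. We have not seen (1) proved this way, although so short an argument may have been noticed before.

## 3. Problems without measurable optimal solutions

Section 2 is a complete proof in the setting of [5]. However, steps (a)–(c) make no use of optimal solutions, so we show that deletion does not depend on (iv) either. The only additional notion is outer expectation ([13], Section 1.2), of which we need just the definition given below.

**Theorem 3.** *Assume* (i)–(iii), *with $z^*$ and $z_n^*$ defined as infima, possibly $-\infty$. Then* (1) *holds.*

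**Proof.** For the bound by $z^*$, use an arbitrary $x\in X$ in the proof of Theorem 1 and take the infimum over $x$. This also gives each $z_n^*$ an integrable upper bound.

For monotonicity, assume $Ez_n^*>-\infty$. Fix $M>0$ and put $w=\max\{z_{n+1}^*,-M\}+1/M$. Then $w$ is integrable and exceeds $z_{n+1}^*$. For each outcome we can therefore choose $\hat x\in X$ and real numbers

$$
y_i\ge f(\hat x,\tilde\xi^i)\quad\text{with}\quad y_1+\dots+y_{n+1}=(n+1)w.
$$

These choices need not be measurable. Let $c_i$ be the infimum of $EW$ over integrable $W$ satisfying $W\ge y_i$ outside a null set, with $\inf\emptyset=+\infty$. Again let $c_k$ be the largest. Then $c_k\ge Ew$, since otherwise we could add $n+1$ such majorants and obtain a majorant of $(n+1)w$ with mean below $(n+1)Ew$.

Delete $\tilde\xi^k$ and call the resulting optimal value $z'$. It is distributed as $z_n^*$, and so is integrable. Feasibility of $\hat x$ gives $nz'\le\sum_{i\ne k}y_i$, that is, $y_k\le(n+1)w-nz'$. Consequently

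$$
Ew\le c_k\le(n+1)Ew-nEz_n^*,
$$

so $Ez_n^*\le Ew$. As $M\to\infty$, monotone convergence gives $Ew\downarrow Ez_{n+1}^*$. ∎

## 4. Conclusions

Both halves of (1) follow from evaluating one feasible point in a problem with $n$ observations. The point $x^*$ gives the lower bound, and the point $x_{n+1}^*$ gives monotonicity once the observation with the highest expected cost is removed.

The original proof is already short, so the saving is necessarily modest: Theorem 2 no longer needs the subsample identity or the interchange of minimization and averaging. We claim no simplification of Theorem 1, and the purpose of Section 3 is generality rather than brevity. The averaging and conditioning arguments remain the natural choice when one wants a pathwise or martingale inequality in addition to (1).

## References

[1] Y. Burda, R. Grosse, R. Salakhutdinov, Importance weighted autoencoders, International Conference on Learning Representations, 2016.

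[2] G. Katona, T. Nemetz, M. Simonovits, On a problem of Turán in the theory of graphs (in Hungarian), Mat. Lapok 15 (1964) 228–238.

[3] A. Madansky, Inequalities for stochastic linear programming problems, Management Sci. 6 (1960) 197–204.

[4] G. Maillard, A. Saumard, Concentration of the bootstrap empirical process, with applications to statistical inference, arXiv:2603.29415, 2026.

[5] W.-K. Mak, D.P. Morton, R.K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, Oper. Res. Lett. 24 (1999) 47–56.

[6] T. Manole, A. Ramdas, Martingale methods for sequential estimation of convex functionals and divergences, IEEE Trans. Inform. Theory 69 (2023); arXiv:2103.09267.

[7] A.W. Marshall, F. Proschan, An inequality for convex functions involving majorization, J. Math. Anal. Appl. 12 (1965) 87–90.

[8] P.-A. Mattei, D. Garreau, Are ensembles getting better all the time?, J. Mach. Learn. Res. 26 (2025); arXiv:2311.17885.

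[9] V.I. Norkin, G.Ch. Pflug, A. Ruszczyński, A branch and bound method for stochastic global optimization, Math. Programming 83 (1998) 425–450.

[10] D. Pollard, Limit theorems for empirical processes, Z. Wahrsch. Verw. Gebiete 57 (1981) 181–195.

[11] B. Qi, Generalized convexity and smoothness via conjugate duality, with applications to deep network training, arXiv:2608.09523, 2026.

[12] A. Shapiro, D. Dentcheva, A. Ruszczyński, Lectures on Stochastic Programming: Modeling and Theory, SIAM, Philadelphia, 2009.

[13] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.
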